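# A SHORT CONVERGENCE PROOF FOR AN INERTIAL KRASNOSEL'SKIĬ-MANN ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a non-expansive operator with a fixed point in a real Hilbert space. A theorem of Dong and Luo states that the inertial Krasnosel'skiĭ-Mann iteration for $T$ converges weakly if its coefficients stay away from $0$ and $1$ and its inertial factors are nonnegative, nondecreasing and subject to two explicit upper bounds. We give a short and complete proof. It uses two elementary identities and weak compactness, and it bypasses the usual proof that the distances to fixed points converge. A few more lines show that the second bound, and the positive margin in the first, can be deleted.

**Keywords.** Energy sequence; Inertial factors; Krasnosel'skiĭ-Mann iteration; Weak convergence.

## 1. INTRODUCTION

A standard way to approximate a fixed point of a non-expansive operator $T$ on a real Hilbert space is to average each iterate with its image. This is the Krasnosel'skiĭ-Mann (KM) iteration [1, 2]. Following the work of Alvarez and Attouch [3] on the proximal method, Maingé [4] studied the inertial version

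$$
\begin{aligned}
y_k&=x_k+t_k(x_k-x_{k-1}),\\
x_{k+1}&=(1-\alpha_k)y_k+\alpha_kT(y_k),\qquad k=0,1,\dots
\end{aligned}\tag{1.1}
$$

His hypotheses involve the iterates themselves. Conditions on the coefficients $\alpha_k$ and the inertial factors $t_k$ alone were found by Boţ, Csetnek and Hendrich [5], by Dong [6], and by Maulén, Fierro and Peypouquet [7]. See [8] for extensions.

The shortest complete proofs of such results that we know are those in [5, 7], and they have three stages. First, a decreasing energy shows that $\sum\|x_k-x_{k-1}\|^2<\infty$. Second, a lemma from [3] on second-order difference inequalities shows that $\|x_k-z\|$ converges for every fixed point $z$. Third, the demiclosedness principle and Opial's lemma give weak convergence.

Dong and Luo [9, Theorem 3.1] obtained weak convergence under different conditions, recalled in (3.1)-(3.2) below. They use two discriminant tests, one for the decrease of the energy and one for its coercivity. For the uniqueness of the weak cluster point they refer to [6].

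In this paper, we prove their theorem in full, including uniqueness, with neither the coercivity estimate nor the second stage above. The point is that the limit of the energy, viewed as a function of the fixed point $z$, already determines the weak limit: every weak cluster point is its unique minimizer.

This argument requires only that the steps $x_k-x_{k-1}$ tend to zero. It therefore extends to the case where the first bound in (3.2) holds without its margin and the second is absent (Theorem 3.2). In that case the squared steps need not be summable, so the three-stage proof is unavailable.

## 2. PRELIMINARIES

Throughout, $\mathscr H$ is a real Hilbert space and $\rightharpoonup$ denotes weak convergence. The operator $T:\mathscr H\to\mathscr H$ is non-expansive, that is, $\|T(u)-T(v)\|\le\|u-v\|$ for all $u,v$. Its set of fixed points is $\operatorname{Fix}T$.

A weak cluster point of a sequence is the weak limit of a subsequence. A bounded sequence in $\mathscr H$ has such a point, and converges weakly if it has only one.

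We use two identities, both obtained by expanding squares. The first is

$$
\|(1-\lambda)u+\lambda v\|^2=(1-\lambda)\|u\|^2+\lambda\|v\|^2-\lambda(1-\lambda)\|u-v\|^2,\qquad\lambda\in\mathbb R.\tag{2.1}
$$

The second is $\|u-z\|^2-\|u-p\|^2=\|p-z\|^2+2\langle u-p,p-z\rangle$. It shows that, for every $z\in\mathscr H$,

$$
u_j\rightharpoonup p\quad\Longrightarrow\quad\|u_j-z\|^2-\|u_j-p\|^2\to\|p-z\|^2.\tag{2.2}
$$

We now record what the proof takes from earlier work. The energy (3.4) is that of [9], and its form goes back to [3]. The repeated use of (2.1) follows [5, 7], and the induction for boundedness follows [3, 5]. The use of (2.2) to recognize fixed points is Opial's proof of demiclosedness [10]. Subtracting the energies attached to two cluster points is a variant of his uniqueness argument, and was used by Jang and Ryu [11] for Nesterov's method. Our contribution is to combine these ideas so that the remaining parts of the earlier proofs are no longer needed.

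## 3. MAIN RESULTS

Let $\{x_k\}$ and $\{y_k\}$ be generated by (1.1) from arbitrary $x_{-1},x_0\in\mathscr H$, and write

$$
s_k:=\alpha_k^{-1}-1,\qquad d_k:=x_k-x_{k-1}.
$$

Fix $\varepsilon>0$ and $\sigma\in(0,1)$. In this notation, the assumptions of [9] are:

(i) for $k\ge0$,

$$
\varepsilon\le\alpha_k\le1-\varepsilon,\qquad 0\le t_k\le t_{k+1}\le1;\tag{3.1}
$$

(ii) for $k\ge1$, with $A_k:=1+(\sigma^{-1}-1)s_k$ and $B_k:=(1-\sigma)s_{k-1}-\varepsilon$,

$$
t_k\le\min\left\{\frac{-1+\sqrt{1+4A_kB_k}}{2A_k},\ \ 1-\varepsilon-\frac1{1+(1-\sigma)s_{k-1}}\right\}.\tag{3.2}
$$

The following is [9, Theorem 3.1]. The existence of a fixed point, which is necessary, is assumed tacitly there.

**Theorem 3.1.** *Let $T$ be non-expansive with $\operatorname{Fix}T\ne\emptyset$. Under (3.1)-(3.2), the iterates $x_k$ of (1.1) converge weakly to a point of $\operatorname{Fix}T$.*

*Proof.* The second bound in (3.2) gives $t:=\lim t_k<1$. The first gives $A_kt_k^2+t_k\le B_k$, that is,

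$$
t_k(1+t_k)+(\sigma^{-1}-1)s_kt_k^2\le(1-\sigma)s_{k-1}-\varepsilon.\tag{3.3}
$$

For $z\in\operatorname{Fix}T$ and $k\ge1$, define the energy

$$
\varphi_k(z):=\|x_k-z\|^2-t_k\|x_{k-1}-z\|^2+(1-\sigma)s_{k-1}\|d_k\|^2.\tag{3.4}
$$

*Step 1: the energy decreases.* By (1.1), $\alpha_k(T(y_k)-y_k)=d_{k+1}-t_kd_k$. Identity (2.1) with $\lambda=\alpha_k$, $-t_k$ and $\sigma$ gives, respectively,

$$
\begin{aligned}
\|x_{k+1}-z\|^2&\le\|y_k-z\|^2-s_k\|d_{k+1}-t_kd_k\|^2,\\
\|y_k-z\|^2&=(1+t_k)\|x_k-z\|^2-t_k\|x_{k-1}-z\|^2+t_k(1+t_k)\|d_k\|^2,\\
\|d_{k+1}-t_kd_k\|^2&\ge(1-\sigma)\|d_{k+1}\|^2-(\sigma^{-1}-1)t_k^2\|d_k\|^2.
\end{aligned}
$$

The first line uses $\|T(y_k)-z\|\le\|y_k-z\|$. In the third, $u=d_{k+1}$, $v=d_{k+1}-\sigma^{-1}t_kd_k$, and the term $\sigma\|v\|^2$ is dropped. Substitute the last two lines into the first. By (3.3) and $t_k\le t_{k+1}$,

$$
\varphi_{k+1}(z)\le\varphi_k(z)-\varepsilon\|d_k\|^2.\tag{3.5}
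$$

*Step 2: the energy converges.* By (3.4) and (3.5), $\|x_k-z\|^2\le t\|x_{k-1}-z\|^2+\varphi_1(z)$. Induction gives

$$
\|x_k-z\|^2\le M:=\max\{\|x_0-z\|^2,\ \varphi_1(z)/(1-t)\}.
$$

Hence $\{x_k\}$ and $\{y_k\}$ are bounded and $\varphi_k(z)\ge-M$, so $\varphi_k(z)$ has a finite limit $\ell(z)$. Now (3.5) gives $d_k\to0$.

*Step 3: every weak cluster point minimizes $\ell$.* Let $x_k\rightharpoonup p$ along a subsequence. Since $d_k\to0$, also $x_{k-1}\rightharpoonup p$ and $y_k\rightharpoonup p$ along it. We have

$$
\|y_k-T(p)\|-\|y_k-p\|\le\|y_k-T(y_k)\|\le\varepsilon^{-1}\|d_{k+1}-t_kd_k\|\to0.
$$

As $\{y_k\}$ is bounded, (2.2) with $z=T(p)$ yields $\|p-T(p)\|^2\le0$. Thus $p\in\operatorname{Fix}T$.

Now take any $z\in\operatorname{Fix}T$. In $\varphi_k(z)-\varphi_k(p)$ the terms containing $d_k$ cancel, and (2.2) applies to the two remaining pairs. Passing to the limit along the subsequence gives

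$$
\ell(z)-\ell(p)=(1-t)\|p-z\|^2.
$$

So $p$ is the unique minimizer of $\ell$ on $\operatorname{Fix}T$. Since $\ell$ does not depend on the subsequence, the bounded sequence $\{x_k\}$ has only one weak cluster point, and $x_k\rightharpoonup p$. □

The second bound in (3.2) was used only to get $t<1$, and the margin $\varepsilon$ in (3.3) only to get $d_k\to0$. Both facts hold without them.

**Theorem 3.2.** *Let $T$ be non-expansive with $\operatorname{Fix}T\ne\emptyset$. Suppose that (3.1) holds and that, for some $\sigma\in(0,1)$,*

$$
t_k(1+t_k)+(\sigma^{-1}-1)s_kt_k^2\le(1-\sigma)s_{k-1},\qquad k\ge1.\tag{3.6}
$$

*Then the iterates $x_k$ of (1.1) converge weakly to a point of $\operatorname{Fix}T$.*

*Proof.* By (3.6), $s_kt_k^2\le\sigma s_{k-1}$. If $t:=\lim t_k$ were $1$, this would force $s_k\to0$, whereas $s_k\ge\varepsilon$ by (3.1). Hence $t<1$.

Keeping the term dropped in Step 1, we obtain, in place of (3.5),

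$$
\varphi_{k+1}(z)\le\varphi_k(z)-\sigma\varepsilon\|d_{k+1}-\sigma^{-1}t_kd_k\|^2.
$$

As in Step 2, $\{x_k\}$ is bounded and $\varphi_k(z)$ converges. Therefore $\sigma d_{k+1}-td_k\to0$, and the finite number $D:=\limsup\|d_k\|$ satisfies $\sigma D=tD$. If $t\ne\sigma$, then $D=0$.

If $t=\sigma$, then $d_{k+1}-d_k\to0$, and we use the classical argument behind Landau's inequality. For each fixed $m\ge1$,

$$
x_{k+m}-x_k-md_k=\sum_{j=1}^m(d_{k+j}-d_k)\to0.
$$

Thus $mD\le2\sup_k\|x_k\|$ for every $m$, and again $D=0$.

In both cases $d_k\to0$, and Step 3 applies unchanged. □

**Corollary 3.1.** *Let $T$ be non-expansive with $\operatorname{Fix}T\ne\emptyset$. Let $\alpha_k\equiv\alpha\in(0,1)$, and let $\{t_k\}$ be nondecreasing in $[0,\tau]$, where $\tau\in(0,1)$ and*

$$
\alpha(1-\tau+2\tau^2)\le(1-\tau)^2.\tag{3.7}
$$

*Then the iterates $x_k$ of (1.1) converge weakly to a point of $\operatorname{Fix}T$.*

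*Proof.* Take $\sigma=\tau$. The left side of (3.6) increases with $t_k$, and for $t_k=\tau$ that inequality is equivalent to (3.7). □

**Remark 3.1.** All the proofs in Table 1 begin with a decreasing energy. The table lists what each needs afterwards.

TABLE 1. Ingredients of the convergence proofs

| Task | [5], [7] | [9] | Theorem 3.1 above |
|---|---|---|---|
| Bounding the energy below | induction [5], contradiction [7] | coercivity, by a discriminant test | induction |
| Convergence of the distances to fixed points | lemma of [3], cited in [5] and reproved in [7] | not discussed | not needed |
| Cluster points are fixed | demiclosedness, quoted | continuity and monotonicity of $I-T$, quoted | (2.2) |
| Uniqueness of the cluster point | Opial's lemma, quoted | referred to [6] | (2.2) |

**Remark 3.2.** For constant parameters, the weak convergence theorems of [7, 8] require strict inequality in (3.7). Corollary 3.1 admits equality, for instance $\alpha_k\equiv1/2$ and $t_k\equiv1/3$. The Appendix shows that $\sum\|d_k\|^2$ can diverge for these values. So the summability on which the second stage of [5, 7] depends can fail where the present argument still works.

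## 4. CONCLUSIONS

The theorem of Dong and Luo follows from one decreasing energy, because any weak cluster point of the iterates is the unique minimizer of the limiting energy on $\operatorname{Fix}T$. No coercivity estimate or lemma on second-order difference inequalities is required. For a non-expansive operator with a fixed point, the same reasoning gives weak convergence under (3.1) and the weaker condition (3.6).

## APPENDIX

We construct the example announced in Remark 3.2, with $\alpha_k\equiv1/2$ and $t_k\equiv1/3$. Let $\mathscr H$ be the complex sequence space $\ell^2$, regarded as a real Hilbert space. For $n\ge1$, put

$$
c_n:=1+\frac1n,\qquad w_n:=2-c_n-i\sqrt{c_n^2-1},\qquad\beta_n:=\frac23c_n\sqrt{c_n^2-1}.
$$

Direct expansion gives

$$
\frac{4w_n-w_n^2}{3}=1-i\beta_n,\qquad|w_n|^2=1+2(c_n-1)^2,\qquad|w_n-1|^2=2c_n(c_n-1).
$$

Let $T$ multiply the $n$-th coordinate by $(1+i\beta_n)/(1-i\beta_n)$. This is a linear isometry, so it is non-expansive and fixes $0$. Define $x_k\in\mathscr H$ for $k\ge-1$ by $x_k(n):=w_n^{-k}/n$. Then $y_k=(4x_k-x_{k-1})/3$ satisfies

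$$
y_k(n)=(1-i\beta_n)x_{k+1}(n),\qquad T(y_k)(n)=(1+i\beta_n)x_{k+1}(n),
$$

so (1.1) holds. Summing a geometric series in each coordinate, we find

$$
\sum_{k\ge1}\|d_k\|^2=\sum_{n\ge1}\frac1{n^2}\,\frac{|w_n-1|^2}{|w_n|^2-1}=\sum_{n\ge1}\frac{n+1}{n^2}=\infty.
$$
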